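\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Counting Proof for Near-Optimal Review Protocols in Slotted Medium Access Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node on a shared channel can raise its throughput by transmitting more often than its protocol allows. Review protocols discourage this by testing the channel feedback at intervals and jamming after a failed test. Phan, Park, and van der Schaar studied them for $N\ge2$ saturated nodes on a slotted collision channel with long-run average payoffs. They proved that, with public ternary feedback, a review protocol can be an $\epsilon$-Nash equilibrium whose total throughput is within $\delta$ of the symmetric one-slot optimum, for any $\epsilon,\delta>0$. We give a shorter proof. It assigns a weight to each slot and observes that the protocol keeps the average weight high along every sequence of signals, which bounds the payoffs of all deviations at once. Only linearity of expectation and Chebyshev's inequality are used. We also give a short proof of their companion theorem for private acknowledgements, in which the deviating node is restricted to a constant transmission probability.
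\end{abstract}

\begin{IEEEkeywords}
MAC protocols, repeated games, review strategies, slotted Aloha.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{andom} access works well only if nodes limit how often they transmit. A selfish node has no immediate reason to do so, and its transmission probability is hidden from the others. A distributed medium access control (MAC) protocol must therefore infer misbehavior from noisy feedback. It must punish enough to remove most of the gain from cheating, while losing little throughput to false alarms.

The theory of repeated games offers review strategies for this purpose. In \cite{Radner85}, Radner alternates periods of observation with finite penalties in a principal-agent relationship, and in \cite{Radner86} he treats partnerships without discounting. In \cite{FKM}, the authors control the time-average payoff of a player whose mixed actions are unobserved by keeping a running account along the path of play. More recently, the authors of \cite{Capitaine} combine statistical tests with permanent punishment in discounted games where all realized actions are observed. That work concerns different strategies and richer signals than those considered here.

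The closest work is \cite{PPS}, where Phan, Park, and van der Schaar adapt review strategies to a saturated slotted collision channel with long-run average payoffs. Their strongest robustness result is \cite[Theorem~4]{PPS}. It says that, under public ternary feedback, a test on the number of idle slots gives a near-optimal protocol against which no unilateral deviation gains more than $\epsilon$. The only earlier proof we know is in \cite[Appendix~B]{PPS}. It first obtains a stationary best response by dynamic programming, and writes its payoff as a ratio of expected reward to expected cycle length. It then bounds that ratio by Markov's inequality, in terms of the unknown probability that the best response is punished. Finally, it maximizes over that probability under a three-parameter scaling of the protocol taken from \cite{Radner85}.

We show that all of these steps can be dropped. The contributions are the following.
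\begin{itemize}
\item We prove \cite[Theorem~4]{PPS} in full, for the same protocols and for arbitrary deviation strategies. A deterministic count replaces the analysis of the best response. The probability that a deviation is detected never enters the proof.
\item We prove \cite[Theorem~2]{PPS}, which concerns private acknowledgement (ACK) signals and constant deviations. The deviating node is controlled through the test of a single compliant node.
\item Both proofs use the same explicit phase lengths, determined by the margin of the test and the number of nodes.
\end{itemize}
The model, the protocols, and the two existence statements are due to \cite{PPS}. So are the observations that a deviating node obtains successes at the expense of idle slots and that $N-1$ is the relevant ratio of punishment length to review length. The use of Chebyshev's inequality for false alarms follows \cite{Radner85} and \cite{PPS}, and accounting along the path of play is in the spirit of \cite{FKM}. What we add is the weighting in Lemma~\ref{lem:cap} and the shorter proofs. No result of these papers is assumed.

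Section II sets up the game and the parameters. Section III treats private signals. Section IV contains the main argument, for public signals, and can be read without Section III. Section V concludes.

\section{Repeated Game Framework}

\subsection{Stage Game}

There are $N\ge2$ nodes, each of which always has a packet to send. In a slot, every node chooses a transmission probability, and the nodes randomize independently. A node has a \emph{success}, worth one unit, when it is the only one to transmit. Set
\begin{equation*}
p_c=\frac1N,\qquad \alpha=(1-p_c)^{N-1},\qquad q_c=\frac{\alpha}{N}.
\end{equation*}
Thus $\alpha$ is the probability that $N-1$ nodes using $p_c$ all wait. When every node uses $p_c$, each earns $q_c$, which is the most that a common transmission probability can yield. The slot is then idle with probability
\begin{equation*}
\tilde q_c=\alpha\,\frac{N-1}{N}=\alpha-q_c .
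\end{equation*}

\subsection{Repeated Game}

The stage game is played in slots $t=1,2,\ldots$, and each node receives a signal after each slot. A \emph{strategy} determines a node's transmission probability from its past signals. A \emph{protocol} is a strategy prescribed to all nodes. Suppose that one node uses $\sigma'$ and the rest use $\sigma$, and let $s_t\in\{0,1\}$ indicate a success of that node in slot $t$. Its payoff is
\begin{equation*}
U(\sigma';\sigma)=\liminf_{J\to\infty}\frac1J\sum_{t=1}^J E[s_t].
\end{equation*}

\subsection{Robustness and Efficiency}

The following notions are those of \cite{PPS}.

\begin{definition}
A protocol $\sigma$ is an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) if $U(\sigma';\sigma)\le U(\sigma;\sigma)+\epsilon$ for every strategy $\sigma'$. It is \emph{robust $\epsilon$-deviation-proof} (robust $\epsilon$-DP) if this holds for every $\sigma'$ that uses one fixed probability $p_d\in[0,1]$ in all slots.
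\end{definition}

\begin{definition}
A protocol $\sigma$ is \emph{$\delta$-Pareto optimal} ($\delta$-PO) if its efficiency loss $C(\sigma)=N(q_c-U(\sigma;\sigma))$ is at most $\delta$.
\end{definition}

\subsection{Choice of Parameters}

Each protocol below has a margin $B\in(0,1)$, a review length $L$, and a punishment length $M$. We take
\begin{equation}\label{eq:par}
L=\lceil B^{-3}\rceil,\qquad M=(N-1)L .
\end{equation}
If $X$ is binomial with $L$ trials and any success probability $r$, Chebyshev's inequality then gives
\begin{equation}\label{eq:cheb}
\Pr\{|X/L-r|\ge B\}\le\frac{r(1-r)}{LB^2}\le B .
\end{equation}
Table~\ref{tab:main} lists the bounds that we obtain.

\begin{table}[t]
\caption{Main Results, With $L$ and $M$ as in \eqref{eq:par}}
\label{tab:main}
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Section III & Section IV\\
\hline\hline
Signals & Private (ACK) & Public (ternary)\\
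\hline
Margin & $0<B<q_c$ & $0<B<\tilde q_c$\\
\hline
Deviations & Constant & Arbitrary\\
\hline
Deviation gain & $\le(2N-1)B$ & $\le 2B$\\
\hline
Efficiency loss & $\le NB$ & $\le NB$\\
\hline
\end{tabular}
\end{table}

\section{Private Signals and the ACK Ratio Test}

\subsection{Description of the Protocol}

With ACK signals, a node learns only whether it had a success. The protocol $\sigma^r(B,L,M)$, where $0<B<q_c$, divides time into epochs of $L+M$ slots. The first $L$ slots of an epoch form a review, during which the node uses $p_c$. Its test is passed if it has more than $(q_c-B)L$ successes in the review. In the remaining $M$ slots it uses $p_c$ if its test was passed, and transmits with probability $1$ otherwise.

\subsection{Analytical Results}

We first prove the statement of \cite[Theorem~2]{PPS}.

\begin{theorem}\label{thm:private}
Assume ACK signals, and let $\epsilon,\delta>0$. Choose $0<B<\min\{q_c,\epsilon/(2N),\delta/N\}$, and choose $L,M$ by \eqref{eq:par}. Then $\sigma^r=\sigma^r(B,L,M)$ is robust $\epsilon$-DP and $\delta$-PO.
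\end{theorem}

\begin{IEEEproof}
All epochs have $NL$ slots, so it suffices to bound expected payoffs in one epoch. Suppose that every node complies. By \eqref{eq:cheb} and the union bound, all $N$ tests are passed with probability at least $1-NB$. Since $Nq_c\le1$,
\begin{equation*}
U(\sigma^r;\sigma^r)\ge(1-NB)q_c\ge q_c-B,
\end{equation*}
and hence $C(\sigma^r)\le NB<\delta$.

Now let one node use the constant probability $p_d$, and fix another node $j$. In each review slot, independently, $j$ has a success with probability $q_d=\alpha(1-p_d)/(N-1)$. Equivalently,
\begin{equation*}
\alpha p_d=q_c+(N-1)(q_c-q_d).
\end{equation*}
Compliant nodes never use a probability below $p_c$, so the deviating node expects at most $\alpha p_d$ in any slot. If $q_d>q_c-2B$, its payoff is therefore at most $q_c+2(N-1)B$. If $q_d\le q_c-2B$, then by \eqref{eq:cheb} the test of $j$ is passed with probability at most $B$. When that test fails, $j$ blocks the last $M$ slots of the epoch. The payoff is then at most $(\alpha L+BM)/(NL)\le q_c+B$. In both cases the gain over $U(\sigma^r;\sigma^r)$ is at most $(2N-1)B<\epsilon$.
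\end{IEEEproof}

The proof does not need the joint law of the tests. This is useful because the tests are dependent, as two nodes cannot succeed in the same slot. The product formulas for the error probabilities in \cite[Section~IV-B]{PPS} treat them as independent and are not exact. For example, when $L=1$ some test fails with certainty, whereas the formula there gives $1-q_c^N$. Theorem~\ref{thm:private} shows that the existence statement is unaffected.

\section{Public Signals and the Idle Slot Ratio Test}

\subsection{Description of the Protocol}

With ternary signals, all nodes learn whether a slot was idle, a success, or a collision. The protocol $\tilde\sigma^r(B,L,M)$, where $0<B<\tilde q_c$, begins with a review of $L$ slots in which the node uses $p_c$. The test is passed if more than $(\tilde q_c-B)L$ of these slots are idle, and the next review then starts at once. Otherwise the node transmits with probability $1$ for $M$ punishment slots before starting the next review.

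The signals are common, so the compliant nodes are always in the same phase. An \emph{epoch} is a review together with the punishment that follows it, if there is one.

\subsection{Analytical Results}

The next lemma bounds the payoff of every deviation. It holds for any review length.

\begin{lemma}\label{lem:cap}
Let $0<B<\tilde q_c$, $L\ge1$, and $M=(N-1)L$. Every strategy $\sigma'$ satisfies $U(\sigma';\tilde\sigma^r(B,L,M))\le q_c+B$.
\end{lemma}

\begin{IEEEproof}
Give slot $t$ the weight
\begin{equation*}
w_t=\begin{cases}
1 & \text{if it is an idle review slot,}\\
\alpha & \text{if it is a punishment slot,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation*}
In a review slot, $s_t+w_t$ is the indicator that the other $N-1$ nodes all wait, an event of probability $\alpha$ given the past. In a punishment slot, $s_t=0$ and $w_t=\alpha$. Hence, for every $t$,
\begin{equation}\label{eq:balance}
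E[s_t]=\alpha-E[w_t].
\end{equation}

\emph{Every epoch has average weight at least $\tilde q_c-B$.} If its test is passed, this is what the test has checked. If its test fails, the punishment slots alone contribute $\alpha M/(L+M)=\tilde q_c$ to the average.

The epochs completed by slot $J$ cover at least $J-NL$ slots, and weights are nonnegative. So $\sum_{t=1}^J w_t\ge(\tilde q_c-B)(J-NL)$ on every path of play. By \eqref{eq:balance} and $\alpha-\tilde q_c=q_c$,
\begin{equation}\label{eq:cap}
\frac1J\sum_{t=1}^J E[s_t]\le q_c+B+\frac{NL}{J}.
\end{equation}
Let $J\to\infty$.
\end{IEEEproof}

The weight of a slot measures the opportunity that the deviating node loses in it. The node can give up that opportunity by leaving slots idle, or have it taken away by punishment, and the loss per slot is at least $\tilde q_c-B$ either way. It only remains to check that compliant nodes are seldom punished. This yields the statement of \cite[Theorem~4]{PPS}.

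\begin{theorem}\label{thm:public}
Assume ternary signals, and let $\epsilon,\delta>0$. Choose $0<B<\min\{\tilde q_c,\epsilon/2,\delta/N\}$, and choose $L,M$ by \eqref{eq:par}. Then $\tilde\sigma^r=\tilde\sigma^r(B,L,M)$ is an $\epsilon$-NE and is $\delta$-PO.
\end{theorem}

\begin{IEEEproof}
Suppose that every node complies. The number of idle slots in a review is binomial with parameters $L$ and $\tilde q_c$, so each test fails with probability at most $B$ by \eqref{eq:cheb}. Only the first $\lfloor J/L\rfloor$ reviews can cause punishment within the first $J$ slots. The expected number of punishment slots among these is thus at most $(J/L)BM=(N-1)BJ$. In a review slot each node expects $q_c$, and $(N-1)q_c\le1$. Therefore
\begin{equation}\label{eq:floor}
\frac1J\sum_{t=1}^J E[s_t]\ge q_c\bigl(1-(N-1)B\bigr)\ge q_c-B .
\end{equation}
It follows that $C(\tilde\sigma^r)\le NB<\delta$ and, by Lemma~\ref{lem:cap}, that no deviation gains more than $2B<\epsilon$.
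\end{IEEEproof}

{\it Remark: Finite horizons.}
Inequalities \eqref{eq:cap} and \eqref{eq:floor} hold for every $J$. If play stops after $J$ slots, the same protocol therefore limits the gain in expected average payoff from any unilateral deviation to $2B+NL/J$, and its efficiency loss is at most $NB$.

\section{Conclusion}

We have given short, self-contained proofs of Theorems 2 and 4 of \cite{PPS}. With public ternary feedback, an epoch has high average weight whether its test is passed or failed, and this fact bounds the payoff of an arbitrary deviating node. Long reviews are needed only to make false alarms rare. With private ACK signals and constant deviations, the same phase lengths work, and one compliant node's test is enough to bound the deviation payoff.

\end{document}
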